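# INCOMPATIBILITY OF SENSITIVITY RELATIONS IN PRESENCE OF INTERMEDIATE AND FINAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bokanowski, Désilles and Zidani linked the multipliers of a control problem with $m$ intermediate and final constraints to the generalized gradient of an auxiliary value function $w(t,x,z)$. For Mayer problems they proved two such theorems, one differentiating in $z$ and one freezing $z$. Each can also be applied after rescaling the constraints. We show that in general these versions cannot be combined. Each version is attached to a subspace of $\mathbb R^{m+1}$ and selects a nonempty compact convex set of multipliers. Given finitely many distinct such subspaces and arbitrary nonempty compact convex subsets of the open simplex, we construct one smooth problem in which exactly these sets are selected. Within this family of auxiliary functions, a relation that does not depend on the scaling therefore needs $m$ auxiliary variables. We also determine all valid combinations of relations in the variables $t,x,z$; in particular, the version with $z$ frozen fails for Bolza problems. For $C^1$ Mayer problems whose optimal relaxed processes have the same trajectory and linearization, any two versions do share a multiplier, but three need not.

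**Mathematics Subject Classification.** 49K15, 49L20, 49J52.

*Keywords and phrases:* maximum principle, dynamic programming, sensitivity relations, intermediate state constraints, counterexamples.

## 1. INTRODUCTION

This paper examines how many sensitivity relations a single Pontryagin multiplier can be required to satisfy. Given times $0<t_1<\dots<t_m=T$, consider the problem

$$
\begin{aligned}
\text{Minimize }\ &\varphi(x(T))+\int_0^T\ell(t,x(t),u(t))\,dt\\
\text{subject to }\ &\dot x=f(t,x,u),\quad u(t)\in U,\quad x(0)=x_0\in\mathbb R^d,\\
&g_i(x(t_i))\le0,\quad i=1,\dots,m.
\end{aligned}\tag{1.1}
$$

When the value function $V$ is Lipschitz continuous, Clarke and Vinter [6] found a co-state with $p\in\partial_xV$ along an optimal trajectory. Vinter [10] found one with $(\mathcal H,p)\in\partial_{t,x}V$, where $\mathcal H$ is the maximized Hamiltonian. Examples in [6, 11] show that a given co-state may violate these inclusions. Nevertheless, Bettiol, Frankowska and Vinter [2] proved that some co-state satisfies both. Their result allows state constraints under a controllability assumption; see also [7].

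Without controllability, $V$ may be discontinuous. Following [1], Bokanowski, Désilles and Zidani [3] work with

$$
w(t,x,z)=\min_{u}\ \max\Big\{\varphi(x(T))+\int_t^T\ell\,ds-z,\ \ \max_{t_i\ge t}g_i(x(t_i))\Big\},
$$

where trajectories start from $x$ at time $t$. Let $(\bar x,\bar u)$ be optimal, and let $\bar z(t)$ be its remaining cost at time $t$. Theorem 3.4 of [3] provides a multiplier $\lambda=(\lambda_0,\dots,\lambda_m)$ and a co-state $p$ such that, at $(t,\bar x(t),\bar z(t))$ for a.e. $t$,

$$
(p,-\lambda_0)\in q\,\partial_{x,z}w,\qquad(\mathcal H,p,-\lambda_0)\in q\,\partial_{t,x,z}w.\tag{A}
$$

Here $q(t)=\lambda_0+\sum_{t_i\ge t}\lambda_i$ and $\mathcal H=\max_{u\in U}(-p\cdot f-\lambda_0\ell)$. For Mayer problems ($\ell\equiv0$), Theorem 3.6 of [3] provides a multiplier with

$$
p\in q\,\partial_xw,\qquad(\mathcal H,p)\in q\,\partial_{t,x}w.\tag{B}
$$

The approach is extended to minimax problems in [9] and surveyed in [4].

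It is noted in [3] that (A) does not imply (B). In view of [2], one might expect a single multiplier to satisfy both. One might also expect (B) to hold with a running cost. Finally, replacing $g_i$ by $g_i/c_i$ with $c_i>0$ changes $w$ but not the problem, so one might expect some multiplier to serve for every choice of units. All three expectations are false, even for $C^\infty$ data.

Our main result is a converse to the theorems of [3]. Finitely many inequivalent versions of (A) and (B) can select arbitrarily prescribed nonempty compact convex sets of positive multipliers (Theorem 3.1). In the examples of [6, 11], a better choice of co-state repairs the failure. Here no choice does. We then show that (A) and (B) are exactly the maximal valid combinations of relations in $t,x,z$ for Mayer problems, and that only (A) remains for Bolza problems (Theorem 3.3). Lastly, for $C^1$ Mayer problems satisfying a uniqueness hypothesis, the number of versions that can always be combined is exactly two (Theorem 3.4).

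Section 2 fixes the setting and Section 3 states the results. An explicit example with one final constraint occupies Section 4. The main construction is in Section 5, and the remaining proofs are in Section 6.

## 2. STATEMENT OF THE PROBLEM. HYPOTHESES

### 2.1. Notations and preliminaries

Vectors of $\mathbb R^{m+1}$ are indexed by $0,\dots,m$ and compared componentwise. The canonical basis is $e_0,\dots,e_m$, and $\mathbf 1=(1,\dots,1)$. We put $\Delta=\{\lambda\ge0:\lambda\cdot\mathbf 1=1\}$ and write $\Delta^\circ$ for the points of $\Delta$ with positive components. For a subspace $Z$, $\lambda|_Z$ is the linear form $a\mapsto\lambda\cdot a$ on $Z$.

Generalized gradients and normal cones are those of Clarke. Besides the usual rules for maxima, minima and convex functions, we use the following facts about a locally Lipschitz function $\psi$ [5, Chap. 2].

- The map $\partial\psi$ has closed graph, and $\partial\psi(x)$ is the convex hull of the limits of gradients at points tending to $x$.
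- A partial generalized gradient is contained in the corresponding projection of the full one.
- The normal cone to the epigraph at $(x,\psi(x))$ is $\{(\xi,-q):q\ge0,\ \xi\in q\,\partial\psi(x)\}$.

### 2.2. Formulation of the problem

Throughout we assume the following, which implies the hypotheses of [3].

**(H)** The set $U$ is compact. The functions $f,\ell,\varphi,g_i$ and their derivatives in $x$ are continuous, and $f,\ell,\varphi,g_i$ grow at most linearly in $x$. The sets $(f,\ell)(t,x,U)$ are convex.

In the examples, a function with faster growth is understood to be cut off outside a large ball. This affects no computation.

Fix an optimal process $(\bar x,\bar u)$, and subtract a constant from $\varphi$ so that its cost is $0$. Except in Theorem 3.3 and Section 4, we take $\ell\equiv0$. Put $g_0=\varphi$, $T_0=T$, and $T_i=t_i$ for $i\ge1$.

Each time $t_j$ with $j<m$ is counted as two *instants*, $t_j^-$ and $t_j^+$. Every other time is one instant. Let $I(t)=\{i:T_i\ge t\}$, with $j\in I(t_j^-)$ and $j\notin I(t_j^+)$. For $b\in\mathbb R^{m+1}$, let $b^t$ be $b$ with its components outside $I(t)$ set to zero.

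Let $\Phi$ be the fundamental matrix of the system linearized along $(\bar x,\bar u)$. Define $A(t):\mathbb R^d\to\mathbb R^{m+1}$ by

$$
(A(t)v)_i=\nabla g_i(\bar x(T_i))\cdot\Phi(T_i,t)v\quad\text{for }i\in I(t),
$$

the other components being zero. The co-state of $\lambda$ is $p_\lambda(t)=A(t)^\top\lambda$. The set $\Lambda$ of *multipliers* consists of those $\lambda\in\Delta$ for which $\lambda_ig_i(\bar x(T_i))=0$ for all $i$ and

$$
-p_\lambda(t)\cdot\dot{\bar x}(t)=\mathcal H(t,\bar x(t),p_\lambda(t))\quad\text{a.e.},\qquad \mathcal H(t,x,p):=\max_{u\in U}\big(-p\cdot f(t,x,u)\big).\tag{2.1}
$$

A *weight* is a vector $c\in\mathbb R^{m+1}$ with positive components. For a weight $c$ and a subspace $Z\subset\mathbb R^{m+1}$, define

$$
w^{c,Z}(t,x,a)=\min_u\ \max_{i\in I(t)}\frac{g_i(x(T_i))-a_i}{c_i},\qquad a\in Z.
$$

This function has $\dim Z$ auxiliary variables and is locally Lipschitz between consecutive constraint times. Optimality gives $w^{c,Z}(t,\bar x(t),0)=0$. Its *partial* and *general sensitivity relations* are

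$$
(p_\lambda(t),-\lambda^t|_Z)\in(c\cdot\lambda^t)\,\partial_{x,a}w^{c,Z}(t,\bar x(t),0),\tag{2.2}
$$

$$
\big(\mathcal H(t,\bar x(t),p_\lambda(t)),\,p_\lambda(t),\,-\lambda^t|_Z\big)\in(c\cdot\lambda^t)\,\partial_{t,x,a}w^{c,Z}(t,\bar x(t),0).\tag{2.3}
$$

For $c=\mathbf 1$, these are (A) when $Z=\mathbb Re_0$, and (B) when $Z=\{0\}$. Other weights give (A) and (B) for the rescaled functions $g_i/c_i$, with the multipliers converted back to the original units.

We call a subspace of $\mathbb R^{m+1}$ a *slice* if it contains a weight.

**Lemma 2.1.** *Each of (2.2) and (2.3) depends on $(c,Z)$ only through the slice $L=Z+\mathbb Rc$. The set*

$$
\Lambda_L=\{\lambda\in\Lambda:\ \text{(2.2) and (2.3) hold for a.e. }t\}
$$

*is nonempty, compact and convex.*

*Proof.* Let $E_L(t)$ be the set of $(x,a)\in\mathbb R^d\times L$ such that some trajectory from $(t,x)$ satisfies $g_i(x(T_i))\le a_i$ for all $i\in I(t)$. The epigraph of $w^{c,Z}(t,\cdot,\cdot)$ is the preimage of $E_L(t)$ under the linear surjection $(x,a,r)\mapsto(x,a+rc)$. Its normals are thus the pullbacks of the normals to $E_L(t)$. Hence (2.2) says that

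$$
(p_\lambda(t),-\lambda^t|_L)\ \text{ is normal to }E_L(t)\text{ at }(\bar x(t),0).\tag{2.4}
$$

The same argument, with $t$ as a further variable, applies to (2.3). Normal cones are closed and convex, and $p_\lambda$ is linear in $\lambda$. Together with (2.1), this shows that $\Lambda_L$ is compact and convex.

For the minimization of a maximum of Lipschitz costs evaluated at the times $t_j$, Theorem 5.1 of [3] provides convex coefficients $\nu_j$, carried by the active costs, and a co-state. They satisfy the maximum principle and, a.e., both sensitivity relations with factor $\sum_{t_j\ge t}\nu_j$. Apply it to the state $(x,a)$, with $\dot a=0$ and costs $(g_i-a_i)/c_i$. The two costs at time $T$ are grouped into their maximum, and its coefficient is then split between them by the maximum rule. The vector $(\nu_i/c_i)_i$, once normalized, belongs to $\Lambda_L$. $\square$

The slice of (A) is $\operatorname{span}(\mathbf 1,e_0)$, and that of (B) is $\mathbb R\mathbf 1$.

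## 3. MAIN RESULTS

Inside the open simplex, the properties in Lemma 2.1 are the only restrictions on a finite family of sets $\Lambda_L$.

**Theorem 3.1.** *Let $m\ge1$ and $0<t_1<\dots<t_m=T$ be given. Let $L_1,\dots,L_K$ be distinct slices, with $L_K$ contained in none of the others. Let $C_1,\dots,C_{K-1}\subset\Delta^\circ$ and $C_K\subset\Delta$ be nonempty compact convex sets.*

*Then there are a Mayer problem satisfying (H), with $d=m+4$, $C^\infty$ data, control-affine dynamics and convex $U$, and an optimal process, such that*

$$
\Lambda=\Delta,\qquad\Lambda_{L_k}=C_k\quad(k=1,\dots,K).
$$

*Moreover, for each $k$ there is an open time interval throughout which every $\lambda\in\Delta\setminus C_k$ violates both (2.2) and (2.3) for $L_k$.*

Recall that $\lambda$ is *normal* if $\lambda_0>0$, and *abnormal* otherwise.

**Corollary 3.2.**

*(i) For every $m\ge1$ there is a smooth Mayer problem in which (A) and (B) are each satisfied by exactly one multiplier. The first is abnormal and the second is normal.*

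*(ii) For every $m\ge2$ there is a smooth Mayer problem in which the only multiplier satisfying (A) is abnormal. After $g_1$ is replaced by $g_1/2$, the only one is normal.*

*(iii) Let $Z\subset\mathbb R^{m+1}$ be a subspace. Suppose that the relations for $w^{c,Z}$ and $w^{c',Z}$ have a common multiplier for all weights $c,c'$ and all optimal processes of smooth Mayer problems. Then $\dim Z\ge m$. The bound is attained by $Z=\{a:a_m=0\}$, for which the relations do not depend on the weight.*

For a nonempty set $S\subset\{t,x,z\}$, let $R_S$ be the statement that the $S$-components of $(\mathcal H,p,-\lambda_0)$ belong to $q(t)\,\partial_Sw(t,\bar x(t),\bar z(t))$ for a.e. $t$. A family of these seven relations is *valid* for a class of problems if every optimal process in the class has one multiplier satisfying the whole family.

**Theorem 3.3.** *For Mayer problems satisfying (H), a family is valid if and only if it is contained in $\{R_{xz},R_{txz}\}$ or in $\{R_x,R_{tx}\}$. For Bolza problems satisfying (H), it is valid if and only if it is contained in $\{R_{xz},R_{txz}\}$. All the counterexamples can be taken with $m=1$ and $C^\infty$ data.*

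The construction for Theorem 3.1 uses several optimal trajectories. The next hypothesis excludes this. A relaxed control $\omega$ is a measurable family of probability measures on $U$, and $f(t,x,\omega)$ denotes the corresponding average.

**(U)** Every optimal relaxed control $\omega$ generates $\bar x$, and $D_xf(t,\bar x,\omega)=D_xf(t,\bar x,\bar u)$ a.e.

This holds if $f$ is affine in $u$, $U$ is convex and the optimal control is unique. It also holds if $f=f_0(t,x)+f_1(t,u)$ and the optimal trajectory is unique.

**Theorem 3.4.** *Consider Mayer problems satisfying (H) and (U).*

*(i) For any two slices $L,L'$ there is $\lambda\in\Lambda_L\cap\Lambda_{L'}$ that satisfies (2.2) for both slices at every instant. In particular, one multiplier satisfies (A) and (B).*

*(ii) If $m=1$, one multiplier belongs to $\Lambda_L$ for every slice $L$.*

*(iii) There is such a problem, with $m=2$ and $C^\infty$ data, in which no multiplier satisfies (A) for three of the weights $(1,1,\gamma)$, $\gamma>0$.*

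**Comments.** These examples are consistent with the theorems of [3] and mark the limits of strengthening them. The failure of $R_z$ shows that $-\lambda_0$ measures the sensitivity of $w$ to $z$ only jointly with $x$.

The examples rely on exact degeneracies, and no genericity is claimed. We do not determine which families $(\Lambda_{L_k})$ occur when several of the sets meet the boundary of $\Delta$. Theorem 3.4 is proved for $C^1$ data only, whereas [3] allows Lipschitz data.

## 4. THE CASE OF A SINGLE FINAL CONSTRAINT

**Proposition 4.1.** *For each of $R_t,R_z,R_{tz},R_x,R_{tx}$ there is a smooth Bolza problem with $m=1$, and an optimal process, whose only multiplier violates it. For $R_t,R_z,R_{tz}$ there is also such a Mayer problem.*

*Proof.* Let $T=3$ and $\gamma\in\{0,1\}$. Take smooth functions $\chi_1,\chi_2\ge0$, supported in $(0,1)$ and $(2,3)$, with integrals $1$ and $4$. The state $(x_1,\sigma)$ starts at $(-3\gamma,0)$, and

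$$
\dot x_1=\gamma+\chi_1(t)u_1,\qquad\dot\sigma=\chi_2(t)u_2,\qquad\ell=\chi_1(t)u_1,\qquad U=[-1,1]^2,
$$

$$
\varphi=x_1\cos\sigma+\sin^2\sigma,\qquad g_1=-x_1+\cos\sigma\,(1-\cos\sigma).
$$

Put $y=x_1+\gamma(3-t)$. At the final time $y=x_1$, $|y|\le1$, and the total running cost equals $y$. Write $\zeta=\cos\sigma(T)$.

- If $\zeta\ge0$, then $\varphi-y=(1-\zeta)(1+\zeta-y)\ge0$ and $g_1\ge-y$. Both are equalities at $\zeta=1$.
- If $\zeta\le0$, then $\varphi+y=(1+\zeta)(1-\zeta+y)\ge0$. Equality holds at $\zeta=-1$, where $g_1=-y-2$.

In the first case admissibility forces $y\ge0$. In both cases the total cost $\varphi+y$ is therefore nonnegative. So $\bar u\equiv0$ is optimal, with $\bar z\equiv0$.

The co-state is $p\equiv(\lambda_0-\lambda_1,0)$. The maximum condition on the support of $\chi_1$ gives $p_1+\lambda_0=0$. The only multiplier thus has

$$
\lambda_0=\tfrac13,\qquad p=(-\tfrac13,0),\qquad\mathcal H=\tfrac\gamma3,\qquad q=1.
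$$

For $t\in(1,2)$, the variable $y$ can no longer change, while every $\zeta\in[-1,1]$ can still be reached. Near the reference trajectory, the two cases above give

$$
w=\min\{\max(y-z,\,-y),\ -y-z\}.
$$

For $z=0$ this is $w=-x_1-\gamma(3-t)$. Hence $R_x$ and $R_{tx}$ fail, and $R_t$ fails when $\gamma=1$. For $y=0$ it is $w=-z$. Hence $R_z$ fails, and $R_{tz}$ fails when $\gamma=0$.

To obtain a Mayer problem, add a state $r$ with $\dot r=\ell$ and $r(0)=0$, and use the final cost $\varphi+r$. This replaces $z$ by $z-r$ in $w$ and leaves $\lambda$ and $\mathcal H$ unchanged. So $R_t,R_z,R_{tz}$ fail as before. $\square$

## 5. A CONTROL PROBLEM WITH PRESCRIBED SETS OF MULTIPLIERS

We prove Theorem 3.1. The controller will choose among branches $0,\dots,K$, which all have the same optimal cost. The reference process uses branch $0$, and branch $k\ge1$ carries the multipliers in $C_k$. The branches $K,K-1,\dots,1$ become unreachable one after another. Each branch $k<K$ is tilted in a way that vanishes on $L_k$ but can be detected on every $L_l$ with $l>k$.

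**Step 1. Ordering the slices.** Let $P_k$ be the orthogonal projection onto $L_k^\perp$. The set of $e\in\mathbb R^{m+1}$ with $|P_Ke|<|P_ke|$ for all $k<K$ is open. It is nonempty, because $L_K$ is not a finite union of proper subspaces. Choose $e$ in this set and outside the proper subspaces $\ker(P_k-P_l)$, $k\ne l$.

Put $n_k=P_ke$ and $\alpha_k=e-n_k\in L_k$. Renumber the first $K-1$ pairs $(L_k,C_k)$ so that $|n_1|\ge\dots\ge|n_K|$. Since $n_k\cdot e=|n_k|^2$,

$$
n_k\cdot\alpha_l=\tfrac12\big(|n_k|^2-|n_l|^2+|n_k-n_l|^2\big)>0\qquad(k<l).\tag{5.1}
$$

**Step 2. The branches.** Let $C_0=\Delta$ and $M_0=M_K=\mathrm{Id}$. For $1\le k<K$, let

$$
M_ka=a+\varepsilon\,(n_k\cdot a)\mathbf 1.
$$

Choose $\varepsilon>0$ so small that each of these maps is invertible and $M_k^\top\lambda=\lambda+\varepsilon n_k\ge0$ for $\lambda\in C_k$. For every $k\ge1$, $M_k$ is the identity on $L_k$.

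Let $D_0=\{0\}$ and, for $k\ge1$,

$$
D_k=\{v\in\mathbb R^{m+1}:\ |v|^2\le\lambda\cdot v\ \text{ for all }\lambda\in C_k\}.
$$

This is a compact convex set containing $0$. It lies in the dual cone of $C_k$ and contains a small positive multiple of each $v$ with $\min_{\lambda\in C_k}\lambda\cdot v>0$. Such vectors are dense in the dual cone. Consequently, for $k\ge1$, we have $\xi\cdot v\ge0$ on $D_k$ if and only if $\xi\in\mathbb R_+C_k$.

For a weight $c$, define finite convex functions on $\mathbb R^{m+1}\times\mathbb R^{m+1}$ by

$$
\beta_k(y,a)=\min_{v\in D_k}\ \max_i\frac{(M_k^{-1}(y+v))_i-a_i}{c_i}.
$$

With the substitution $b=M_k^{-1}(y+v)-a$, the global inequality $\beta_k(y,a)\ge\xi\cdot y-\mu\cdot a$ becomes

$$
\max_i b_i/c_i\ \ge\ M_k^\top\xi\cdot b+(M_k^\top\xi-\mu)\cdot a-\xi\cdot v\qquad\text{for all }a,\ b,\ v\in D_k.
$$

This holds exactly when $\mu=M_k^\top\xi\ge0$, $\mu\cdot c=1$, and $\xi\cdot v\ge0$ on $D_k$. Also $\beta_k(0,0)\le0$, by taking $v=0$. Hence, for $0\le k\le K$,

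$$
\beta_k(0,0)=0,\qquad\partial\beta_k(0,0)=\{(\xi,-M_k^\top\xi):\ \xi\in\mathbb R_+C_k,\ \xi\cdot M_kc=1\}.\tag{5.2}
$$

When $a$ is restricted to a subspace, the subgradients are the restrictions of these.

**Step 3. The control problem.** Choose the following smooth functions:

- $\chi_1$, positive on $[0,t_1/2)$ and zero afterwards, with integral $K+\frac12$;
- $\chi_2\ge0$, supported in $(t_1/2,t_1)$, with integral $1$;
- $\kappa:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$;
- $\Psi:\mathbb R\to[0,1]$, vanishing exactly at $0,1,\dots,K$.

Let $\theta_1,\dots,\theta_K$ be pairwise nonparallel unit vectors of $\mathbb R^2$. Put $\theta_0=0$ and $h_k(\eta)=-(\theta_k\cdot\eta)^2$.

The state is $x=(y,\eta,\sigma)\in\mathbb R^{m+1}\times\mathbb R^2\times\mathbb R$, with $x_0=0$. The control $(u_0,v_1,\dots,v_K)$ ranges over $U=[-1,1]\times D_1\times\dots\times D_K$, and

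$$
\dot\sigma=\chi_1(t)u_0,\qquad\dot y=\chi_2(t)\sum_{k=1}^K\kappa(\sigma-k)v_k,\qquad\dot\eta=0.
$$

The cost and the constraints are the components of

$$
g=(g_0,\dots,g_m)=\sum_{k=0}^K\kappa(\sigma-k)\,M_k^{-1}\big(y+h_k(\eta)\mathbf 1\big)+\Psi(\sigma)\mathbf 1.
$$

Hypothesis (H) holds. The state is constant after $t_1$, so all the $g_i$ are evaluated at the same point.

Put $R(t)=\int_t^T\chi_1$, and start from $(y,\eta,\sigma)$ at a time $t<t_1/2$. The last variable can first be moved to any $\sigma'$ with $|\sigma'-\sigma|\le R(t)$, and is then frozen. If $|\sigma'-k|<\frac12$ for some $k\in\{0,\dots,K\}$, the possible increments $v$ of $y$ form the set $\kappa(\sigma'-k)D_k\subset D_k$. Otherwise the final value of $g$ is $\Psi(\sigma')\mathbf 1$.

In the first case, pair $g$ with the nonzero vector $M_k^\top\lambda\ge0$, for a fixed $\lambda\in C_k$, and use $\lambda\cdot v\ge0$. In both cases we obtain

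$$
\max_ig_i\ \ge\ \Psi(\sigma')-O(|y|+|\eta|^2).\tag{5.3}
$$

If a trajectory from the origin has $g\le0$, then (5.3) forces $\sigma'=k\in\{0,\dots,K\}$. Then $g=M_k^{-1}v$ and

$$
|v|^2\le\lambda\cdot v=M_k^\top\lambda\cdot g\le0,
$$

so $g=0$. Thus $\bar u\equiv0$, $\bar x\equiv0$ is optimal.

Along this process $p_\lambda(t)=(\lambda^t,0,0)$, and $p_\lambda(t)\cdot f(t,0,u)=0$ for every $u$. Therefore $\Lambda=\Delta$ and $\mathcal H=0$.

**Step 4. The auxiliary function.** Fix $l\in\{1,\dots,K\}$ and a weight $c\in L:=L_l$. By Lemma 2.1 it suffices to study $w=w^{c,L}$.

For $t>t_1/2$ and $x$ near $0$, the state does not move, and

$$
w=\max_{i\in I(t)}\frac{y_i+\Psi(\sigma)-a_i}{c_i}.
$$

Since $\Psi'(0)=0$, every $\lambda\in\Delta$ satisfies (2.2) at these times.

Up to finitely many points, $(0,t_1/2)$ is the union of the nonempty open intervals

$$
O_j=\{t\in(0,t_1/2):\ j<R(t)<j+1\},\qquad j=0,\dots,K.
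$$

Let $t\in O_j$, and let $(x,a)$ be near $0$, locally uniformly in $t$. By (5.3), an optimal $\sigma'$ makes $\Psi(\sigma')$ small, so it lies within $\frac14$ of some $k\in\{0,\dots,j\}$. The value $\sigma'=k$ is reachable and does at least as well. Hence

$$
w(t,x,a)=\min_{0\le k\le j}\beta_k\big(y+h_k(\eta)\mathbf 1,\ a\big).\tag{5.4}
$$

Except at finitely many times, $w$ is thus locally independent of $t$. As $\mathcal H=0$, relations (2.2) and (2.3) are then equivalent.

**Step 5. Only elements of $C_l$ satisfy (2.2) on $O_l$.** We first show that the term $k=0$ can be dropped from (5.4) when $j=l$.

Let $(y,a)\in\mathbb R^{m+1}\times L$ be small, and put $r=\beta_0(y,a)$. Then $v=a+rc-y$ is small and nonnegative. If $l<K$, then $v\in D_l$, because $C_l$ is a compact subset of $\Delta^\circ$. Moreover $M_l^{-1}(y+v)=a+rc$, because $a+rc\in L$. Hence $\beta_l(y,a)\le\beta_0(y,a)$. If $l=K$, the same inequality follows from the choice $v=0$. Since $h_l\le0$,

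$$
\beta_l(y+h_l(\eta)\mathbf 1,a)\le\beta_0(y+h_l(\eta)\mathbf 1,a)\le\beta_0(y,a).
$$

Now let $\lambda\in\Delta$ satisfy (2.2) at some $t\in O_l$. By the minimum rule and (5.2), there are $\xi_k\in\mathbb R_+C_k$, $1\le k\le l$, with

$$
\lambda=\sum_{k=1}^l\xi_k,\qquad\lambda\cdot a=\sum_{k=1}^l\xi_k\cdot M_ka\quad\text{for all }a\in L.
$$

Taking $a=\alpha_l$ gives

$$
\sum_{k<l}(\xi_k\cdot\mathbf 1)\,(n_k\cdot\alpha_l)=0.
$$

By (5.1), $\xi_k=0$ for $k<l$. Thus $\lambda=\xi_l\in\mathbb R_+C_l\cap\Delta=C_l$.

**Step 6. Every $\lambda\in C_l$ satisfies (2.2) on every $O_j$.** We must show that $(\lambda,0,0,-\lambda|_L)/(c\cdot\lambda)$ belongs to $\partial_{x,a}w(t,0,0)$. Let $\delta>0$ be small.

Suppose first that $j<l$. Consider the point $y=a=-\delta\alpha_l$, $\eta=0$, $\sigma=0$. There $\beta_0=0$. For $1\le k\le j$, any subgradient in (5.2) gives, by (5.1),

$$
\beta_k(y,a)\ge\xi\cdot(y-M_ka)=\delta\varepsilon\,(\xi\cdot\mathbf 1)(n_k\cdot\alpha_l)>0.
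$$

So $w=\beta_0$ near this point. All the terms of $\beta_0=\max_i(y_i-a_i)/c_i$ are active there, so the required vector is a subgradient. Letting $\delta\to0$ gives the claim.

Suppose now that $j\ge l$. Consider the point $y=\delta^2\mathbf 1$, $\eta=\delta\theta_l$, $\sigma=0$, $a=0$. The $k$th term of (5.4) equals

$$
\beta_k\big(\delta^2(1-(\theta_k\cdot\theta_l)^2)\mathbf 1,\ 0\big).
$$

By (5.2), this is zero for $k=l$ and positive for $k\ne l$. Near this point, therefore, $w=\beta_l(y+h_l(\eta)\mathbf 1,a)$, and the argument of $\beta_l$ vanishes at the point itself.

The map $(y,\eta)\mapsto(y+h_l(\eta)\mathbf 1,\eta)$ is a diffeomorphism, and $M_l$ is the identity on $L$. By (5.2), the generalized gradient of $w$ at this point contains

$$
\big(\lambda,\ \nabla h_l(\delta\theta_l),\ 0,\ -\lambda|_L\big)/(c\cdot\lambda).
$$

Letting $\delta\to0$ gives the claim again.

Steps 4–6 show that $\Lambda_{L_l}=C_l$, and that every other $\lambda\in\Delta$ violates both relations throughout $O_l$. This proves Theorem 3.1. $\square$

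## 6. PROOF OF THE OTHER MAIN RESULTS (COR. 3.2, THMS. 3.3 AND 3.4)

*Proof of Corollary 3.2.* Apply Theorem 3.1 with $K=2$, $L_2=\operatorname{span}(\mathbf 1,e_0)$, $C_1=\{\mathbf 1/(m+1)\}$ and $C_2=\{e_m\}$. For (i), take $L_1=\mathbb R\mathbf 1$. For (ii), take $L_1=\operatorname{span}(\mathbf 1+e_1,e_0)$, which differs from $L_2$ when $m\ge2$.

For (iii), Theorem 3.1 shows that two distinct slices can always select disjoint sets. So $Z+\mathbb Rc$ must be the same for all weights $c$. It then contains every weight and equals $\mathbb R^{m+1}$, which gives $\dim Z\ge m$. The last assertion follows from Lemma 2.1. $\square$

*Proof of Theorem 3.3.* The listed families are valid by Theorems 3.4 and 3.6 of [3]. Proposition 4.1 excludes $R_t,R_z,R_{tz}$ in both classes, and $R_x,R_{tx}$ for Bolza problems.

Consider the example of Corollary 3.2(i), with $m=1$. By the last assertion of Theorem 3.1, each of $R_{xz},R_{txz}$ forces $\lambda=(0,1)$, and each of $R_x,R_{tx}$ forces $\lambda=(\frac12,\frac12)$. So no valid family meets both pairs. $\square$

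We turn to Theorem 3.4 and assume (U). The proof uses jumps of the state, a device of Clarke and Vinter [6]. One slice yields an upper estimate and the other a lower estimate, in the spirit of the bounds of Gauvin and Tolle [8] for nonlinear programs.

We use the standard facts on relaxed controls [12]. They form a convex, weak-$*$ sequentially compact set. Along a convergent sequence, trajectories and fundamental matrices converge uniformly. Under (H), every relaxed trajectory is an ordinary trajectory.

Let $G(\omega)=(g_i(x(T_i)))_{0\le i\le m}$, where $x$ is the trajectory of $\omega$ from $x_0$. Call a sequence $(\omega_n)$ *minimizing* if $\limsup_nG_i(\omega_n)\le0$ for every $i$. Put

$$
\Gamma(\omega)=\int_0^TA(t)\big(f(t,\bar x,\omega)-\dot{\bar x}\big)\,dt.
$$

We also consider processes of $(x,a)$ that start at $(x_0,0)$, have $\dot a=0$, and jump at finitely many instants. The $i$th *residual* of such a process is $g_i(x(T_i))-a_i(T_i)$. A jump at the instant $s$ affects it only when $i\in I(s)$.

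**Lemma 6.1.** *Let $(\omega_n)$ be minimizing and $\tau_n\downarrow0$. Then the trajectories $x_n$ converge uniformly to $\bar x$, and the following hold.*

*(a) Insert jumps $\tau_n(v_k,a_k)$ at fixed instants $s_1\le\dots\le s_N$. The vector of residuals is then $G(\omega_n)-\tau_nb+o(\tau_n)$, where*

$$
b=\sum_{k=1}^N\big((a_k)^{s_k}-A(s_k)v_k\big).\tag{6.1}
$$

*(b) For fixed $\omega$ and $\theta\ge0$,*

$$
G\big((1-\tau_n\theta)\omega_n+\tau_n\theta\omega\big)=G(\omega_n)+\tau_n\theta\,\Gamma(\omega)+o(\tau_n).
$$

*Proof.* Every cluster point of $(\omega_n)$ is optimal. By (U), $x_n\to\bar x$ uniformly, $\dot x_n\rightharpoonup\dot{\bar x}$ weakly, and the fundamental matrices $\Phi_n$ converge uniformly to $\Phi$.

By Gronwall's lemma, both perturbations move $x_n$ by $O(\tau_n)$. Since $D_xf$ is uniformly continuous on compact sets, the displacement at time $t$ is, up to $o(\tau_n)$,

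$$
\tau_n\sum_{s_k\le t}\Phi_n(t,s_k)v_k\quad\text{in (a)},\qquad\tau_n\theta\int_0^t\Phi_n(t,s)\big(f(s,x_n,\omega)-\dot x_n\big)\,ds\quad\text{in (b)}.
$$

The convergences above and the continuity of $\nabla g_i$ give both formulas. $\square$

**Lemma 6.2.** *If $\lambda\in\Lambda$ satisfies (2.2) a.e., then it satisfies (2.3) a.e.*

*Proof.* Write $w=w^{c,Z}$. Let $t\in(0,T)$ be a differentiability point of $\bar x$ that is not a constraint time, and let $t_j$ be the next constraint time. We claim that

$$
\alpha=-\xi\cdot\dot{\bar x}(t)\qquad\text{for all }(\alpha,\xi,\mu)\in\partial_{t,x,a}w(t,\bar x(t),0).\tag{6.2}
$$

It suffices to treat a limit of gradients $(\alpha_n,\xi_n,\mu_n)$ taken at points $(s_n,y_n,a_n)\to(t,\bar x(t),0)$. The Hamilton–Jacobi–Bellman equation holds at these points, so $\alpha=\mathcal H(t,\bar x(t),\xi)$.

Let $x_n$ be an optimal trajectory for $w(s_n,y_n,a_n)$. Any limit of these trajectories, preceded by $\bar x|_{[0,t]}$, is optimal for (1.1). By (U), $x_n\to\bar x$.

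Every trajectory $x$ on $[s_n,t_j]$ with $x(t_j)=x_n(t_j)$ can be continued by $x_n$. Hence $w(s_n,x(s_n),a_n)\le w(s_n,y_n,a_n)$. Thus $x_n$ solves a free-endpoint problem in reversed time, whose objective is differentiable at $y_n$. The classical maximum principle shows that the adjoint arc with $p_n(s_n)=\xi_n$ satisfies

$$
-p_n\cdot\dot x_n=\mathcal H(\cdot,x_n,p_n)\quad\text{a.e. on }[s_n,t_j].
$$

The $p_n$ are equi-Lipschitz, so a subsequence converges uniformly to an arc $p$ with $p(t)=\xi$. Weak convergence of $\dot x_n$ gives $\int_t^{t+h}(\mathcal H(s,\bar x,p)+p\cdot\dot{\bar x})\,ds=0$ for small $h>0$. Dividing by $h$ and letting $h\to0$ proves (6.2).

Now let (2.1) and (2.2) hold at $t$. By the projection property, $(\alpha,p_\lambda(t),-\lambda^t|_Z)$ belongs to $(c\cdot\lambda^t)\,\partial_{t,x,a}w$ for some $\alpha$. By (6.2) and (2.1), $\alpha=\mathcal H(t,\bar x(t),p_\lambda(t))$. $\square$

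*Proof of Theorem 3.4(i).*

**Step 1. Separation.** Choose weights $c\in L$ and $c'\in L'$, and put $w=w^{c,L}$ and $w'=w^{c',L'}$. Since $w(t,x,a+rc)=w(t,x,a)-r$, every element of $\partial_{x,a}w$ takes the value $-1$ on $(0,c)$. The convex cone

$$
N(t)=\mathbb R_+\partial_{x,a}w(t,\bar x(t),0)
$$

is therefore closed, and (2.2) means $(p_\lambda(t),-\lambda^t|_L)\in N(t)$.

If $(v,a)$ belongs to the polar cone of $N(t)$, the generalized directional derivative of $w(t,\cdot)$ in that direction is nonpositive. That is,

$$
w\big(t,X_n+\tau_n(v,a)\big)\le w(t,X_n)+o(\tau_n)\qquad\text{whenever }X_n\to(\bar x(t),0),\ \tau_n\downarrow0.\tag{6.3}
$$

Let $\mathcal K$ be the convex cone of all sums (6.1) in which each $(v_k,a_k)$ lies in the polar of $N(s_k)$. By the bipolar theorem, $\lambda$ is nonnegative on $\mathcal K$ exactly when (2.2) holds for $L$ at every instant. Define $\mathcal K'$ in the same way from $w'$.

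Let $\mathcal K_0$ be the convex cone of vectors $\theta\,\Gamma(\omega)+\zeta$, where $\theta\ge0$, and $\zeta_i\ge0$ for every index with $g_i(\bar x(T_i))=0$. The nonzero vectors that are nonnegative on $\mathcal K_0$ are the positive multiples of elements of $\Lambda$.

Suppose that no multiplier satisfies (2.2) for both slices at every instant. Then the convex cone $\mathcal K_0+\mathcal K+\mathcal K'$ is all of $\mathbb R^{m+1}$, and we may write

$$
-\mathbf 1=\theta\,\Gamma(\omega)+\zeta+b+b',\qquad b\in\mathcal K,\quad b'\in\mathcal K'.\tag{6.4}
$$

Fix $\tau_n\downarrow0$.

**Step 2. Forward use of $L$.** For a process with jumps, let $J$ be the maximum over $i$ of the $i$th residual divided by $c_i$. We insert the jumps $\tau_n(v_k,a_k)$ that define $b$ in chronological order, keeping $J\le o(\tau_n)$. We begin with $\bar u$ and no jump, so that $J=0$.

Suppose the first $k-1$ jumps are in place. Removing them changes the residuals by $O(\tau_n)$, so the current controls form a minimizing sequence. The state $X_n$ at $s_k$ therefore tends to $(\bar x(s_k),0)$. Also $w(s_k,X_n)\le J\le o(\tau_n)$. By (6.3), the value of $w$ is still at most $o(\tau_n)$ after the $k$th jump.

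From there, switch to a control that is optimal for $w$. The earlier residuals are unchanged, so again $J\le o(\tau_n)$. At the end, Lemma 6.1(a) gives a minimizing sequence with

$$
G(\omega_n)\le\tau_nb+o(\tau_n).
$$

Put $\omega_n'=(1-\tau_n\theta)\omega_n+\tau_n\theta\omega$. This sequence is minimizing too, and

$$
G(\omega_n')\le-\tau_n(b'+\mathbf 1)+o(\tau_n).\tag{6.5}
$$

For active indices, (6.5) follows from Lemma 6.1(b) and (6.4). For the others it holds because $G_i(\omega'_n)$ has a negative limit.

**Step 3. Backward use of $L'$.** Run the control $\omega_n'$ with the jumps $-\tau_n(v_k',a_k')$, where the $(v_k',a_k')$ define $b'$. By Lemma 6.1(a) and (6.5), every residual is at most $-\tau_n+o(\tau_n)$. The corresponding maximum $J'$, formed with the weight $c'$, satisfies $J'\le-\delta\tau_n$ for some $\delta>0$ and all large $n$.

Just after the last jump, $w'\le J'$. The state just before that jump is obtained by adding $\tau_n(v'_k,a'_k)$. So (6.3), for $w'$, gives $w'\le J'+o(\tau_n)$ there. Between jumps, for instants $t\le s$, dynamic programming gives

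$$
w'(t,x(t),a)\le\max\Big\{w'(s,x(s),a),\ \max_{i\in I(t)\setminus I(s)}\frac{g_i(x(t_i))-a_i}{c_i'}\Big\}.
$$

This carries the bound back to the preceding jump. After finitely many repetitions,

$$
0=w'(0,x_0,0)\le-\delta\tau_n+o(\tau_n),
$$

a contradiction. Some multiplier therefore satisfies (2.2) for both slices at every instant. By Lemma 6.2 it belongs to $\Lambda_L\cap\Lambda_{L'}$. $\square$

*Proof of Theorem 3.4(ii).* When $m=1$, the sets $\Lambda_L$ are compact subintervals of the segment $\Delta$. They meet pairwise by (i), so they have a common point. $\square$

*Proof of Theorem 3.4(iii).* Let $\rho(y)=e^{-1/y^2}$, with $\rho(0)=0$, and let $\Pi(y)=\int_0^{|y|}\rho$. Both functions are $C^\infty$. Let $\chi$ be smooth, positive on $[0,t_1)$ and zero afterwards. The state $(y_1,y_2,r)$ starts at $0$, and

$$
\dot y_i=\chi(t)u_i,\quad|u_i|\le1,\qquad\dot r=\chi(t)\big(\rho(y_1)+\rho(y_2)\big),
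$$

$$
g_1=y_1^3,\qquad g_2=y_2^3,\qquad\varphi=r-\Pi(y_1)-\Pi(y_2)-(y_1+y_2)^3.
$$

The quantity $r-\Pi(y_1)-\Pi(y_2)$ is nondecreasing along trajectories. Every admissible process thus has nonnegative cost. Cost zero forces $y(T)=0$ and $r(T)=0$, hence $y\equiv0$. The optimal trajectory is unique and the control enters additively, so (U) holds.

Fix $t<t_1$, and let $(y,r,a)$ be near $0$. Consider a trajectory from $(t,y,r)$ with $g_i\le a_i$ for $i=0,1,2$, and let $y'=y(T)$. Then $y_i'\le a_i^{1/3}$. The monotonicity above bounds $(y_1'+y_2')^3$ from below by a quantity near $0$. So $y'$ is near $0$, and $|y_i|+|y_i'|\le\int_t^T\chi$.

Since $\rho$ increases with $|y|$, the cheapest way from $y_i$ to $y_i'$ is to go to $0$ at full speed, wait, and leave at full speed as late as possible. This adds $\Pi(y_i)+\Pi(y_i')$ to $r$. The least value of $\varphi$ compatible with $g_1\le a_1$ and $g_2\le a_2$ is therefore

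$$
r+\Pi(y_1)+\Pi(y_2)-\big(a_1^{1/3}+a_2^{1/3}\big)^3.
$$

The slice of (A) with weight $(1,1,\gamma)$ is $L=\{a:a_2=\gamma a_1\}$. Near the origin,

$$
E_L(t)=\big\{a_0+(1+\gamma^{1/3})^3a_1\ge r+\Pi(y_1)+\Pi(y_2)\big\}.
$$

This set has a smooth boundary, so (2.4) forces

$$
\lambda_1+\gamma\lambda_2=\lambda_0\,(1+\gamma^{1/3})^3.
$$

For $\lambda\in\Delta$ this requires $\lambda_0>0$. The left side is affine in $\gamma$. The right side, $\lambda_0(1+3\gamma^{1/3}+3\gamma^{2/3}+\gamma)$, is strictly concave. Equality therefore holds for at most two values of $\gamma$. $\square$
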